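# A Stein effect for invariant subspaces of non-symmetric matrices, with applications to network centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the leading sample invariant subspace of a large matrix observed in non-symmetric Gaussian noise can be improved at every matrix whose leading eigenvalues remain separated. The matrix need not be diagonalizable, sparse, of low rank or close to symmetric. An explicit estimator without tuning parameters moves the right sample subspace towards the left one and lowers the loss by an amount bounded away from zero. More generally, the overlap of the true subspace with any polynomial transformation of the sample subspace can be recovered from the data. This yields a single estimator that matches every such transformation. At every separated matrix of bounded rank under isotropic noise, it attains the exact asymptotic minimax risk without being told that the rank is bounded. We specialize the results to eigenvector centrality.

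## 1. Introduction

This paper asks whether the invariant subspace of an estimated matrix is the best estimator of the invariant subspace of the true matrix. Simons (2023) extends the tests of Tyler (1981) to non-diagonalizable matrices, centres his inference on that plug-in estimator, and leaves large matrices for future work. For symmetric data, the plug-in estimator is a Bayes rule and cannot be improved everywhere. We show that for large non-symmetric data it can.

We have three results. First, a formula of the James and Stein (1961) type, which shrinks the right sample subspace towards the left one, has strictly smaller loss at every separated matrix. Second, a triangular system of equations recovers the overlaps of the unknown subspace with all images of the sample subspace under products of the estimated matrix and its transpose. We can therefore regress the unknown subspace on these images. Third, for matrices of bounded rank under isotropic noise, this regression is asymptotically minimax among all estimators, even those that know the matrix up to an orthogonal change of basis.

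Separated eigenvalues of large non-symmetric matrices are well understood through Tao (2013) and Bordenave and Capitaine (2016). Chen, Cheng and Fan (2021) exploit their small bias. Closest to our first result, Cheng, Wei and Chen (2021) and Bordenave, Coste and Nadakuditi (2023) average left and right sample eigenvectors. They do so when the true matrix is symmetric and of low rank, so that both vectors estimate the same object. Here the two vectors estimate different objects, and the rest of the matrix is arbitrary.

James–Stein estimators for eigenvectors of covariance matrices appear in Goldberg and Kercheval (2023) and Seong, Hong and Jung (2026). They shrink towards a target supplied by the researcher, and the gain depends on that target being informative. Our estimators use no outside target. In spirit they are closer to the rotation-equivariant estimators of Ledoit and Péché (2011) and Bun, Bouchaud and Potters (2017), which also make an oracle quantity observable. Those estimators adjust eigenvalues and keep the sample eigenvectors.

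The fixed-point equation in our minimax result has the form known from multi-view spiked models (Barbier and Reeves, 2020; Reeves, 2020; Rossetti and Reeves, 2023), and we do not claim it as new. The message-passing algorithms in that literature are built for a given low-rank model. Our contribution is to attain the bound with an estimator that improves on the sample subspace whether or not such a model holds. We also give a short direct proof of the bound.

The reason for the improvement is geometric. The errors in the right and left sample eigenvectors are driven by the noise matrix and by its transpose. As a result, the two sample vectors subtend a right angle at the true right eigenvector. By Thales' theorem, the truth lies on a sphere that has the two sample vectors at opposite poles, and the usual estimator reports one of the poles.

## 2. Setup

### 2.1. General framework for subspace estimation

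We observe real $p\times p$ matrices $M_t=M+\varepsilon_t$ for $t=1,\dots,T$. Their mean is $\hat M$, and $E=\hat M-M$. Unmarked matrix norms are spectral norms.

Fix an integer $q\ge1$ and a radius $\rho>0$. For $K\ge1$, let $\mathscr M_K$ be the set of real $p\times p$ matrices $A$ that have exactly $q$ eigenvalues, counted with multiplicity, outside the circle $|z|=\rho$, and that satisfy
$$\|A\|\le K,\qquad \sup_{|z|=\rho}\|(zI-A)^{-1}\|\le K .$$
Our limits are taken under

**Assumption 1.** As $p\to\infty$ with $q,\rho,K$ fixed:

1. The columns of $E$ are independent $N(0,\Omega/p)$, where $K^{-1}I\preceq\Omega\preceq KI$.
2. $M$ is non-random and belongs to $\mathscr M_K$.
3. $\mathbb P(\hat M\in\mathscr M_K)\to1$.

Assumption 1.1 is the Gaussian case of the homoskedastic-column model in Simons (2023). If the $\varepsilon_t$ are independent and $\operatorname{vec}\varepsilon_t\sim N(0,I_p\otimes\Omega_M)$, then $\Omega=(p/T)\Omega_M$. The leading case is therefore $T$ proportional to $p$. Assumption 1.2 allows Jordan blocks on both sides of the circle.

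Assumption 1.3 says that the noise does not destroy the separation. Since $\|E\|\le(2+o_p(1))\|\Omega\|^{1/2}$, it holds with $4K$ in place of $K$ whenever $\|\Omega\|\le(3K)^{-2}$.

Let $\mathcal S$ be the invariant subspace of $M$ for the $q$ outer eigenvalues. Choose an orthonormal basis $U$ with $MU=U\Lambda$, and put $\Pi=UU^{\mathsf T}$. Let $\hat R$ be an orthonormal basis of the corresponding subspace $\hat{\mathcal S}$ of $\hat M$, and let $\hat L$ be the dual basis of the left-invariant subspace:
$$\hat M\hat R=\hat R\hat\Lambda,\qquad \hat L^{\mathsf T}\hat M=\hat\Lambda\hat L^{\mathsf T},\qquad \hat L^{\mathsf T}\hat R=I_q,\qquad \hat P=\hat R\hat L^{\mathsf T}.$$

An estimator is a data-dependent subspace $\mathcal V$ of dimension at most $q$, with orthogonal projector $\Pi_{\mathcal V}$. It is set to $\{0\}$ whenever its formula is undefined. Its loss is
$$\ell(\mathcal V)=\|(I-\Pi_{\mathcal V})U\|_F^2 .$$
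When $\dim\mathcal V=q$, this is the sum of the squared sines of the principal angles between $\mathcal V$ and $\mathcal S$.

### 2.2. Symmetric data

The following standard argument explains why our question does not arise for symmetric matrices.

**Example 1.** Let $E$ be drawn from the Gaussian orthogonal ensemble. Take the prior $M=\theta\Pi$, with $\theta>0$ and $\Pi$ uniformly distributed. The posterior density is proportional to $\exp(c\operatorname{tr}\hat M\Pi)$ for some $c>0$.

Work in an eigenbasis of $\hat M$. Changing signs of coordinates shows that the posterior mean of $\Pi$ is diagonal. Exchanging two coordinates shows that its entries are ordered like the eigenvalues. Hence the eigenspace of the $q$ largest eigenvalues of $\hat M$ is a Bayes rule, and no estimator has smaller risk at all these matrices.

## 3. Improved estimators

All proofs for this section are in Appendix B. Define
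$$\tau(X)=p^{-1}\operatorname{tr}(\Omega X),\qquad N_k=\hat M^k(I-\hat P).$$
For a $p\times p$ matrix $w$ and a $q\times q$ matrix $X$, put
$$B_w=\sum_{k\ge0}\tau(N_k^{\mathsf T}w)\,\hat\Lambda^{-k-1},\qquad 
\mathcal T_w(X)=\sum_{k,l\ge0}\tau(N_k^{\mathsf T}wN_l)\,(\hat\Lambda^{-k-1})^{\mathsf T}X\hat\Lambda^{-l-1},\tag{3.1}$$
and write $\mathcal T=\mathcal T_I$. These series converge geometrically. They expand the inverse Sylvester operator that appears in the Jacobian of Simons (2023), and they do not involve $K$ or $\rho$.

### 3.1. Shrinkage towards the left subspace

The eigenvalues of $\Phi=\hat R^{\mathsf T}\Pi\hat R$ are the squared cosines of the angles between $\hat{\mathcal S}$ and $\mathcal S$. We estimate $\Phi$ by the solution $\hat\Phi$ of
$$\hat\Phi+\mathcal T(\hat\Phi)=I_q.\tag{3.2}$$
The right angle described in the introduction is the first claim of

**Theorem 1.** *Under Assumption 1,*
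$$\hat L^{\mathsf T}(I-\Pi)\hat R=O_p(p^{-1/2}),\qquad \hat\Phi-\Phi=O_p(p^{-1/2}).$$

The columns of $D=\hat L-\hat R$ are orthogonal to those of $\hat R$. Theorem 1 gives the inner products of the unknown basis $\Pi\hat R$ with both $\hat R$ and $D$. Regressing that basis on them produces
$$\mathcal S^{\mathrm{JS}}=\operatorname{col}\big\{\hat R\hat\Phi+D(D^{\mathsf T}D)^{-1}(I-\hat\Phi)\big\},\tag{3.3}$$
whose loss is given in

**Theorem 2 (Stein effect).** *Under Assumption 1,*
$$\ell(\mathcal S^{\mathrm{JS}})=\ell(\hat{\mathcal S})-\hat g+O_p(p^{-1/2}),\qquad 
\hat g=\operatorname{tr}\big\{(D^{\mathsf T}D)^{-1}(I-\hat\Phi)^2\hat\Phi^{-1}\big\}.$$
*There is a constant $c=c(K,\rho,q)>0$ such that $\mathbb P(\hat g\ge c)\to1$.*

The gain is observable, and it occurs with probability tending to one. Because the sequence of matrices is arbitrary, we also obtain

**Corollary 1.** *Fix $q$, $\rho$, $K$ and $0<\omega\le(3K)^{-2}$. There are $c>0$ and $p_0$ such that*
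$$\mathbb E\,\ell(\mathcal S^{\mathrm{JS}})\le\mathbb E\,\ell(\hat{\mathcal S})-c$$
*for all $p\ge p_0$, all $M\in\mathscr M_K$ and all $\omega I\preceq\Omega\preceq(3K)^{-2}I$.*

### 3.2. Polynomial estimators

A *word* $w$ is a finite product of the letters $\hat M$ and $\hat M^{\mathsf T}$. Its length is $|w|$, and the empty word is $I$. Every polynomial map of matrices that commutes with orthogonal changes of basis is a combination of words with invariant coefficients (Procesi, 1976). For symmetric $\hat M$, the columns of $w\hat R$ never leave $\hat{\mathcal S}$. For non-symmetric $\hat M$, they supply new directions.

The unknown overlaps are $\Phi_w=\hat R^{\mathsf T}\Pi w\hat R$. Define $\hat\Phi_w$ by
$$\hat\Phi_w=\hat R^{\mathsf T}w\hat R-\mathcal T_w(\hat\Phi)-\sum_{w=w'\hat Mw''}B_{w'}^{\mathsf T}\hat\Phi_{w''}.\tag{3.4}$$
The sum runs over the occurrences of the letter $\hat M$ in $w$. It involves only shorter words, so (3.4) is an explicit recursion starting from $\hat\Phi_I=\hat\Phi$. Its accuracy is stated in

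**Theorem 3 (Overlaps).** *Under Assumption 1, there is $C=C(K,\rho,q)$ such that, for every sequence $d=d_p$,*
$$\max_{|w|\le d}\|\hat\Phi_w-\Phi_w\|=O_p(C^dp^{-1/2}).$$

Let $W_d=[w\hat R]_{|w|\le d}$ and $\hat{\boldsymbol\Phi}_d=[\hat\Phi_w]_{|w|\le d}$, with blocks placed side by side. Our main estimator is the ridge regression
$$\tilde{\mathcal S}=\operatorname{col}\big\{W_d(W_d^{\mathsf T}W_d+p^{-1/2}I)^{-1}\hat{\boldsymbol\Phi}_d^{\mathsf T}\big\},\qquad d\to\infty,\quad d=o(\log p).\tag{3.5}$$

Call a sequence of random $q$-dimensional subspaces $\mathcal V$ *polynomial* if, for every $\epsilon>0$, there are constants $d_0$ and $b$ with the following property. For large $p$, with probability at least $1-\epsilon$, an orthonormal basis of $\mathcal V$ is within Frobenius distance $\epsilon$ of some $W_{d_0}A$ with $\|A\|_F\le b$. The coefficients $A$ may depend on the unknown $M$.

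**Theorem 4 (Oracle inequality).** *Suppose Assumption 1 holds.*

1. *The estimator (3.5) satisfies*
$$\ell(\tilde{\mathcal S})\le\min_A\big\{\|U-W_dA\|_F^2+p^{-1/2}\|A\|_F^2\big\}+O_p(C^dp^{-1/2}).$$
2. *For every polynomial $\mathcal V$, we have $\ell(\tilde{\mathcal S})\le\ell(\mathcal V)+o_p(1)$.*
3. *The estimator $\mathcal S^{\mathrm{JS}}$ is polynomial. So is the leading $q$-dimensional eigenspace of $\hat M\hat M^{\mathsf T}$ or of $\hat M+\hat M^{\mathsf T}$, provided that, with probability tending to one, its eigengap and the cosines of its angles with $\hat{\mathcal S}$ exceed a positive constant.*

Thus $\tilde{\mathcal S}$ inherits the gain in Theorem 2. Under the condition in part 3, the researcher also need not choose between the eigendecomposition, the singular value decomposition and symmetrization.

*Remark 1.* Suppose $\Omega$ is unknown, the errors $\varepsilon_t$ are i.i.d. Gaussian and $T\ge2$. Put
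$$\hat\Omega=\frac1{T(T-1)}\sum_t(M_t-\hat M)(M_t-\hat M)^{\mathsf T}.$$
This Wishart matrix is unbiased and independent of $\hat M$. Conditionally on $\hat M$, using it changes each $\tau(X)$ by a centred variable with standard deviation at most $\sqrt2\|\Omega\|\|X\|/p$. This is smaller than the errors in the proofs, so the results are unchanged.

## 4. Minimax risk

We now compare $\tilde{\mathcal S}$ with all estimators. Let
$$M=OM_0O^{\mathsf T},\qquad \Omega=\sigma^2I,\qquad |\lambda_q(M_0)|>\max\{|\lambda_{q+1}(M_0)|,\sigma\}.\tag{4.1}$$
Here $\sigma>0$ is fixed, $M_0$ is a fixed real $r\times r$ matrix, and $O$ is $p\times r$ with orthonormal columns. Eigenvalues are ordered by modulus, with $\lambda_{r+1}=0$. No restriction is placed on the Jordan form of $M_0$.

Let $U_0$ be an orthonormal basis of the leading invariant subspace of $M_0$, so that $U=OU_0$. For $X\succeq0$ define
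$$F(X)=I-\big\{I+\sigma^{-2}(M_0XM_0^{\mathsf T}+M_0^{\mathsf T}XM_0)\big\}^{-1}.$$
This map is monotone and $F(I)\preceq I$. Its iterates from $I$ therefore decrease to a fixed point $Q$. With $\ell^*=q-\operatorname{tr}(U_0^{\mathsf T}QU_0)$, we have

**Theorem 5 (Minimax risk).** *Under (4.1), Assumption 1 holds for suitable $K$ and $\rho$. Moreover:*

1. *Every sequence of estimators $\mathcal V$, including those that use $M_0$, satisfies*
$$\liminf_{p\to\infty}\ \sup_O\ \mathbb E\,\ell(\mathcal V)\ge\ell^*.$$
2. *The loss $\ell(\tilde{\mathcal S})$ converges to $\ell^*$ in probability, uniformly in $O$.*

The proof, in Appendix C, represents vectors as functions on a binary tree. The part of a vector that can be estimated is a flow on that tree, and the best estimator is an orthogonal projection onto the space of flows. The sample subspace uses a single ray of the tree. Its loss converges to
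$$q-\operatorname{tr}\Big[\Big\{\sum_{k\ge0}\sigma^{2k}(\Lambda^{-k})^{\mathsf T}\Lambda^{-k}\Big\}^{-1}\Big],\tag{4.2}$$
which by Theorems 2 and 4 is always strictly larger than $\ell^*$.

## 5. Network statistics

### Eigenvector centrality

Let $q=1$. Write $\hat c$ for the unit vector of sample centralities, $\hat\lambda$ for its eigenvalue, and $\hat l$ for the left eigenvector with $\hat l^{\mathsf T}\hat c=1$. Put
$$\hat S=(\hat\lambda I-\hat M+\hat P)^{-1}-\hat P,\qquad \hat v=p^{-1}\operatorname{tr}(\hat S\Omega\hat S^{\mathsf T}).$$
The quantity $\hat v$ is a delta-method estimate of the total variance of the scores. Equation (3.2) gives $\hat\Phi=(1+\hat v)^{-1}$, and (3.3) is spanned by
$$c^{\mathrm{JS}}=\hat c+\frac{\hat v}{\|\hat l-\hat c\|^2}\,(\hat l-\hat c).$$
Centralities of the reversed network therefore help to estimate those of the original network, without any assumption of reciprocity in $M$.

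Suppose that the true left and right eigenvectors coincide and that $\Omega=\sigma^2I$. Theorem 1, applied to $\hat M$ and to $\hat M^{\mathsf T}$, gives $\|\hat l-\hat c\|^2=\Phi^{-2}-1+o_p(1)$. The loss then falls from $\ell=\ell(\hat{\mathcal S})$ to $\ell/(2-\ell)+o_p(1)$, so it is roughly halved when the noise is small.

### A gravity model

Let $M=\theta uv^{\mathsf T}$ for unit vectors with $u^{\mathsf T}v=\gamma$. Take $\sigma=1$ and $\theta\gamma>1$, and put $\phi=1-(\theta\gamma)^{-2}$.

By (4.2), the sample centrality has limiting loss $1-\phi$. The tree description, applied also to $\hat M^{\mathsf T}$, shows that the cosine between $\hat c$ and $\hat l$ tends to $\gamma\phi$. By Theorem 2, the loss of $c^{\mathrm{JS}}$ tends to $(1-\phi)(1-\gamma^2\phi)/(1-\gamma^2\phi^2)$. The leading left singular vector has limiting loss $\theta^{-2}$ (Benaych-Georges and Nadakuditi, 2012).

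By symmetry $u^{\mathsf T}Qu=v^{\mathsf T}Qv$. The equation $Q=F(Q)$ then gives $\ell^*=1-x/\theta^2$, where $x$ is the positive root of
$$(1-\gamma^2)x^2+2x+1=\theta^2\{1+\gamma^2+(1-\gamma^2)x\}.$$
For $\theta=2$, the limiting losses are:

| $\gamma^2$ | Sample centrality | $c^{\mathrm{JS}}$ | Singular vector | $\tilde{\mathcal S}$ (minimax) |
|---|---|---|---|---|
| $1$ | 0.250 | 0.143 | 0.250 | 0.125 |
| $1/2$ | 0.500 | 0.429 | 0.250 | 0.209 |
| $1/3$ | 0.750 | 0.702 | 0.250 | 0.225 |

## 6. Conclusion

Dropping symmetry changes which estimator should be used. For large separated matrices, the sample invariant subspace is dominated by an explicit alternative, and the best polynomial correction can be learned from the data.

The results assume Gaussian noise with independent columns and a fixed $q$. Some restriction on the noise is necessary, by Example 1. We have proved optimality among all estimators only for bounded rank and isotropic noise. For other matrices, the comparison is with polynomial estimators. We make no claim about admissibility for small $p$.

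## References

Bai, Z. D. and Y. Q. Yin (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73.

Barbier, J. and G. Reeves (2020). Information-theoretic limits of a multiview low-rank symmetric spiked matrix model. *Proc. IEEE ISIT*.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bordenave, C. and M. Capitaine (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.

Bordenave, C., S. Coste and R. R. Nadakuditi (2023). Detection thresholds in very sparse matrix completion. *Found. Comput. Math.* 23.

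Bun, J., J.-P. Bouchaud and M. Potters (2017). Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.* 666.

Chen, Y., C. Cheng and J. Fan (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* 49.

Cheng, C., Y. Wei and Y. Chen (2021). Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Trans. Inform. Theory* 67.

Goldberg, L. R. and A. N. Kercheval (2023). James–Stein for the leading eigenvector. *Proc. Natl. Acad. Sci.* 120.

James, W. and C. Stein (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Procesi, C. (1976). The invariant theory of $n\times n$ matrices. *Adv. Math.* 19.

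Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1.

Rossetti, R. and G. Reeves (2023). Approximate message passing for the matrix tensor product model. arXiv preprint.

Seong, G., S. Hong and S. Jung (2026). Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315.

Simons, J. R. (2023, revised 2025). Hypothesis testing on invariant subspaces of non-diagonalizable matrices with applications to network statistics. arXiv:2303.18233.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Related Fields* 155.

Tyler, D. E. (1981). Asymptotic inference for eigenvectors. *Ann. Statist.* 9.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.

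# Appendices

### Organization

Appendix A collects resolvent bounds and a rule for Gaussian integration by parts. Appendix B proves the results of Section 3, and Appendix C proves Theorem 5.

The constants $C$, $c>0$ and $\kappa<1$ depend only on $K$, $\rho$ and $q$. We write $X=O_*(b)$ if
$$\mathbb E\big[\|X\|^2\,\mathbf 1\{\hat M\in\mathscr M_K\}\big]\le Cb^2 .$$
Such bounds can be summed and integrated by Minkowski's inequality, and they imply $X=O_p(b)$. The symbol $\oint$ denotes integration over $|z|=\rho$, divided by $2\pi i$.

## Appendix A. Resolvents and integration by parts

For $\hat M\in\mathscr M_{2K}$, the resolvent $G(z)=(zI-\hat M)^{-1}$ is bounded by $4K$ on an annulus of fixed width around the circle. Its Laurent expansion there is
$$G(z)=\sum_{k\ge0}z^{-k-1}N_k-\sum_{k\ge0}z^kP_k,\qquad P_k=\hat R\hat\Lambda^{-k-1}\hat L^{\mathsf T}.\tag{A.1}$$
Cauchy's estimates give
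$$\|N_k\|\le C(\kappa\rho)^k,\qquad \|\hat\Lambda^{-k-1}\|\le\|P_k\|\le C(\kappa/\rho)^k.\tag{A.2}$$
In particular $\|\hat L\|=\|\hat P\|\le C$. The same bounds hold for $M$ and $\Lambda$.

Since $N_k=\oint z^kG\,dz$ and $\hat P=I-N_0$, the derivatives with respect to $\hat M$ in the direction $H$ are
$$dN_k=\oint z^kGHG\,dz,\qquad d\hat P=\sum_{l\ge0}(N_lHP_l+P_lHN_l).\tag{A.3}$$
Write $\partial_{ij}$ for the derivative with respect to $\hat M_{ij}$.

**Lemma 1.** *Let $\Xi(\hat M)$ be a $p\times p$ matrix function that is continuously differentiable near $\mathscr M_{2K}$. Suppose that $\|\Xi\|_F\le b$ and $\sum_{i,j}\|\partial_{ij}\Xi\|_F^2\le b^2p$ on $\mathscr M_{2K}$. Then*
$$\operatorname{tr}(E^{\mathsf T}\Xi)=\frac1p\sum_{i,i',j}\Omega_{ii'}\,\partial_{i'j}\Xi_{ij}+O_*(bp^{-1/2}).$$

*Proof.* By taking real and imaginary parts, we may assume $\Xi$ is real. For a standard normal vector $Z$ and a Lipschitz vector field $f$, the second-order Stein inequality (Stein, 1981; Bellec and Zhang, 2021) states that
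$$\mathbb E\{Z^{\mathsf T}f-\operatorname{div}f\}^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2 .$$

Let $\chi=\{1-2K\operatorname{dist}_F(\hat M,\mathscr M_K)\}_+$. This function is $2K$-Lipschitz. By a Neumann series, it is supported in $\mathscr M_{2K}$. Write $E=p^{-1/2}\Omega^{1/2}Z$ and apply the inequality to the vectorization of $f=p^{-1/2}\Omega^{1/2}\chi\Xi$. The right side is at most
$$Kb^2/p+2K^2(b^2p+4K^2b^2)/p^2 .$$
Almost everywhere on $\mathscr M_K$ we have $\chi=1$ and $\nabla\chi=0$. There, $Z^{\mathsf T}f-\operatorname{div}f$ is the remainder in the statement. ∎

**Lemma 2.** *Let $x$ be a fixed unit vector. Let $u(\hat M)$ be a smooth vector function whose derivative in the direction $H$ is a sum or integral of direct terms $XHv$ and transposed terms $XH^{\mathsf T}v$. Suppose that, on $\mathscr M_{2K}$, both $\|u\|$ and the total of $\|X\|\|v\|$ over all terms are at most $b$. Then*
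$$x^{\mathsf T}E^{\mathsf T}u=\sum_{\text{direct terms}}\tau(X)\,x^{\mathsf T}v+O_*(bp^{-1/2}).$$

*Proof.* Take $\Xi=ux^{\mathsf T}$. The hypothesis of Lemma 1 follows from $\sum_{i,j}\|Xe_iv_j\|^2\le p\|X\|^2\|v\|^2$ and the triangle inequality. A direct term contributes $\tau(X)x^{\mathsf T}v$ to the sum in Lemma 1. A transposed term contributes $p^{-1}v^{\mathsf T}\Omega Xx$, and these contributions total $O(b/p)$. ∎

## Appendix B. Results and proofs for Section 3: Improved estimators

Put $\Gamma=U^{\mathsf T}\hat R$ and $\Psi=\hat L^{\mathsf T}U$. Then $R=U\Gamma$ equals $\Pi\hat R$, and
$$\Phi=\Gamma^{\mathsf T}\Gamma=R^{\mathsf T}R,\qquad \Phi_w=R^{\mathsf T}w\hat R,\qquad \hat PU=\hat R\Psi .$$
The first lemma is a version of the resolvent estimates behind the outlier theorems cited in the introduction.

**Lemma 3.** *With probability tending to one, $\Gamma$, $\Psi$ and their inverses have norm at most $C$. Moreover,*
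$$\Psi^{-1}=\Gamma+O_p(p^{-1/2}),\qquad \Psi\Lambda\Psi^{-1}=\hat\Lambda+O_p(p^{-1/2}).$$
*For $\hat M\in\mathscr M_{2K}$, we have the exact identity*
$$\hat PU=U+\sum_{k\ge0}N_kEU\Lambda^{-k-1}.\tag{B.1}$$

*Proof.* From $(zI-\hat M)U=U(zI-\Lambda)-EU$ we get
$$GU=(U+GEU)(zI-\Lambda)^{-1}.\tag{B.2}$$
On the circle, $(zI-\Lambda)^{-1}=-\sum_kz^k\Lambda^{-k-1}$. Integrating (B.2) therefore gives (B.1).

For fixed $y$, the derivative of $u=G^{\mathsf T}y$ is a single transposed term. By Lemma 2, $U^{\mathsf T}GEU=O_*(p^{-1/2})$ for each $z$ on the circle, with a uniform constant. Integrating (B.2) against $U^{\mathsf T}$ and $zU^{\mathsf T}$ shows that $U^{\mathsf T}N_0U$ and $U^{\mathsf T}N_1U$ are $O_*(p^{-1/2})$. Since also $U^{\mathsf T}EU=O_*(p^{-1/2})$,
$$\Gamma\Psi=U^{\mathsf T}\hat PU=I+O_*(p^{-1/2}),\qquad \Gamma\hat\Lambda\Psi=U^{\mathsf T}\hat M\hat PU=\Lambda+O_*(p^{-1/2}).$$
The remaining claims follow because $\|\Gamma\|\le1$ and $\|\Psi\|\le C$. ∎

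**Lemma 4.** *With probability tending to one:*

1. *$\|(\mathrm{id}+\mathcal T)^{-1}\|\le C$.*
2. *$\mathcal T$ preserves the positive semidefinite order, and $\mathcal T(I)\succeq cI$.*

*Proof.* 1. Let $G^0$ and $N_l^0$ be the analogues of $G$ and $N_l$ for $M$. Define
$$t(x,y)=\sum_{k,l}\tau(N_k^{\mathsf T}N_l)x^{k+1}y^{l+1},\qquad t_0(x,y)=\sum_{k,l}\tau(N_k^{\mathsf T}N^0_l)x^{k+1}y^{l+1}.$$
Set $x=1/z$ and $y=1/\zeta$, with $|z|=|\zeta|=\rho$. The second sum in (A.1) has rank at most $q$. Hence, up to $O(1/p)$,
$$t=\tau\{G(z)^{\mathsf T}G(\zeta)\},\qquad t_0=\tau\{G(z)^{\mathsf T}G^0(\zeta)\}.$$
Since $G-G^0=G^0EG$,
$$t-t_0=\operatorname{tr}(E^{\mathsf T}\Xi)+O(1/p),\qquad \Xi=p^{-1}G^0(\zeta)^{\mathsf T}G(z)\Omega G(\zeta)^{\mathsf T}.$$

Lemma 1 applies with $b=Cp^{-1/2}$. Differentiating $G(z)$ contributes $t_0t+O(1/p)$. Differentiating $G(\zeta)^{\mathsf T}$ contributes $p^{-2}$ times the trace of a bounded matrix. Therefore
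$$(1+t)(1-t_0)=1+O_*(1/p)\qquad\text{for }|x|=|y|=1/\rho .$$

Map a power series $\sum c_{kl}x^ky^l$ to the operator $X\mapsto\sum c_{kl}(\hat\Lambda^{-k})^{\mathsf T}X\hat\Lambda^{-l}$. This map is multiplicative and sends $t$ to $\mathcal T$. By Cauchy's formula and (A.2), the norm of the operator is at most $C$ times the mean modulus of the series on the torus. The image $\mathcal T^0$ of $t_0$ is thus bounded, and
$$(\mathrm{id}+\mathcal T)(\mathrm{id}-\mathcal T^0)=\mathrm{id}+O_*(1/p).$$
This proves the first claim.

2\. For $X\succeq0$ and $y\in\mathbb R^q$,
$$y^{\mathsf T}\mathcal T(X)y=\frac1p\Big\|\sum_kN_k\Omega^{1/2}\otimes X^{1/2}\hat\Lambda^{-k-1}y\Big\|_F^2\ge0 .$$
Take $X=I$ and multiply the sum on the left by $I\otimes\hat\Lambda-\hat M\otimes I$, whose norm is at most $2K$. The result telescopes to $N_0\Omega^{1/2}\otimes y$. As $N_0$ is a projector of rank $p-q$, we have $\|N_0\|_F^2\ge p-q$. Hence $\mathcal T(I)\succeq(1-q/p)(4K^3)^{-1}I$. ∎

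*Proof of Theorem 3.* Write $V=\hat PU$. By (B.1),
$$V^{\mathsf T}wV=U^{\mathsf T}wV+\sum_k(\Lambda^{-k-1})^{\mathsf T}U^{\mathsf T}E^{\mathsf T}N_k^{\mathsf T}wV.\tag{B.3}$$
Apply Lemma 2 to each column of $N_k^{\mathsf T}wV$. By (A.2) and (A.3), we may take $b=C^{|w|+1}\rho^k$. The factors contribute as follows.

- The factor $N_k^{\mathsf T}$ and the letters $\hat M^{\mathsf T}$ produce only transposed terms.
- Each splitting $w=w'\hat Mw''$ produces the direct term $N_k^{\mathsf T}w'Hw''V$.
- The factor $\hat P$ produces the direct terms $N_k^{\mathsf T}wN_lHP_lU$ and $N_k^{\mathsf T}wP_lHN_lU$. Those of the second kind contribute $O(b/p)$ in total, because $P_l$ has rank $q$.

Consequently,
$$U^{\mathsf T}E^{\mathsf T}N_k^{\mathsf T}wV=\sum_{w=w'\hat Mw''}\tau(N_k^{\mathsf T}w')\,U^{\mathsf T}w''\hat R\Psi+\sum_l\tau(N_k^{\mathsf T}wN_l)\,\Gamma\hat\Lambda^{-l-1}\Psi+O_*(C^{|w|+1}\rho^kp^{-1/2}).$$

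Insert this in (B.3), where the errors are summable by (A.2). Multiply on the left by $\Psi^{-\mathsf T}$ and on the right by $\Psi^{-1}$. By Lemma 3, $U\Psi^{-1}=R+O_p(p^{-1/2})$. By Lemma 3, (A.2) and telescoping,
$$\sum_k\rho^k\|\Psi\Lambda^{-k-1}\Psi^{-1}-\hat\Lambda^{-k-1}\|=O_p(p^{-1/2}).$$
With these replacements we obtain
$$\hat R^{\mathsf T}w\hat R=\Phi_w+\sum_{w=w'\hat Mw''}B_{w'}^{\mathsf T}\Phi_{w''}+\mathcal T_w(\Phi)+r_w .\tag{B.4}$$
There are fewer than $2^{d+1}$ words of length at most $d$. After enlarging $C$, we thus have $\max_{|w|\le d}\|r_w\|=O_p(C^dp^{-1/2})$.

Let $e_w=\hat\Phi_w-\Phi_w$. For the empty word, (3.2), (B.4) and Lemma 4.1 give $\|e_I\|\le C\|r_I\|$. For other words, comparing (B.4) with (3.4) gives
$$\|e_w\|\le\|r_w\|+\sum_{w''}C^{|w|-|w''|}\|e_{w''}\|,$$
where $w''$ runs over the proper suffixes of $w$, including the empty one. Induction on $|w|$ proves the theorem, with a larger $C$. ∎

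*Proof of Theorem 1.* We have $\hat L^{\mathsf T}(I-\Pi)\hat R=I-\Psi\Gamma$, which is $O_p(p^{-1/2})$ by Lemma 3. The second claim is Theorem 3 with $d=0$. ∎

*Proof of Theorem 2.* All bounds below hold with probability tending to one. Lemma 3 gives $\Phi\succeq cI$. By (B.4) for the empty word and Lemma 4.2,
$$I-\Phi=\mathcal T(\Phi)+o_p(1)\succeq cI .$$
Theorem 1 gives $D^{\mathsf T}R=I-\Phi+O_p(p^{-1/2})$. Since $\|R\|\le1$ and $\|D\|\le C$, it follows that $cI\preceq D^{\mathsf T}D\preceq CI$. These bounds imply $\hat g\ge c$.

Let $\Pi_2$ be the orthogonal projector onto $\operatorname{col}[\hat R,D]$. Then
$$\Pi_2R=\hat R\Phi+D(D^{\mathsf T}D)^{-1}D^{\mathsf T}R,$$
so the matrix $R^{\mathrm{JS}}$ in (3.3) equals $\Pi_2R+O_p(p^{-1/2})$. Its columns lie in the range of $\Pi_2$, and $U=R\Gamma^{-1}$. Therefore
$$\|U-\Pi_2U\|_F^2\le\ell(\mathcal S^{\mathrm{JS}})\le\|U-R^{\mathrm{JS}}\Gamma^{-1}\|_F^2=\|U-\Pi_2U\|_F^2+O_p(p^{-1}).$$
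Finally, $\Pi=R\Phi^{-1}R^{\mathsf T}$, so
$$\ell(\hat{\mathcal S})-\|U-\Pi_2U\|_F^2=\operatorname{tr}\{(D^{\mathsf T}D)^{-1}D^{\mathsf T}R\,\Phi^{-1}R^{\mathsf T}D\}=\hat g+O_p(p^{-1/2}).\qquad∎$$

*Proof of Corollary 1.* Every sequence $(M,\Omega)$ in the stated class satisfies Assumption 1 with constant $\max\{4K,1/\omega\}$. The loss is bounded by $q$. By Theorem 2, the lower limit of the reduction in risk along every such sequence is at least one fixed positive constant. Apply this to a sequence that comes within $1/p$ of the smallest reduction for each $p$. ∎

*Proof of Theorem 4.* 1. Let $\mathcal J(A)$ be the expression being minimized, and put
$$\hat A=(W_d^{\mathsf T}W_d+p^{-1/2}I)^{-1}\hat{\boldsymbol\Phi}_d^{\mathsf T}\Gamma^{-1}.$$
The columns of $W_d\hat A$ lie in $\tilde{\mathcal S}$, so $\ell(\tilde{\mathcal S})\le\mathcal J(\hat A)$. The minimizer of $\mathcal J$ is given by the same formula with $W_d^{\mathsf T}R$ in place of $\hat{\boldsymbol\Phi}_d^{\mathsf T}$. Completing the square,
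$$\mathcal J(\hat A)-\min\mathcal J\le p^{1/2}\big\|(\hat{\boldsymbol\Phi}_d^{\mathsf T}-W_d^{\mathsf T}R)\Gamma^{-1}\big\|_F^2 .$$
Theorem 3 and Lemma 3 bound the right side by $O_p(C^dp^{-1/2})$, after enlarging $C$.

2\. Let $V$ be an orthonormal basis of $\mathcal V$ with $\|V-W_{d_0}A\|_F\le\epsilon$. Then
$$\|U-W_{d_0}AV^{\mathsf T}U\|_F\le\ell(\mathcal V)^{1/2}+\epsilon .$$
Use $AV^{\mathsf T}U$, padded with zeros, in part 1. The remainder vanishes because $d=o(\log p)$. Now let $\epsilon\to0$.

3\. By (A.2),
$$(\hat M^{\mathsf T})^k\hat R(\hat\Lambda^{-k})^{\mathsf T}=\hat L+N_k^{\mathsf T}\hat R(\hat\Lambda^{-k})^{\mathsf T}=\hat L+O(\kappa^k).$$
The proof of Theorem 2 shows that $R^{\mathrm{JS}}$ combines $\hat R$ and $\hat L$ with bounded coefficients. Its smallest singular value is bounded below, since $\hat R^{\mathsf T}R^{\mathrm{JS}}=\hat\Phi$. Hence $\mathcal S^{\mathrm{JS}}$ is polynomial.

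For the other two estimators, the eigengap and the Weierstrass theorem let us approximate $\Pi_{\mathcal V}$ by a polynomial in $\hat M\hat M^{\mathsf T}$ or in $\hat M+\hat M^{\mathsf T}$. For a given accuracy, finitely many polynomials cover all positions of the gap. The condition on the cosines says that the basis $\Pi_{\mathcal V}\hat R$ can be orthonormalized with bounded coefficients. ∎

## Appendix C. Results and proofs for Section 4: Minimax risk

Rescaling $\hat M$ changes neither its invariant subspaces nor the span of its words, so we set $\sigma=1$. Constants may now depend on $M_0$.

### C.1. The tree

Let $\mathscr X$ be the Hilbert space of square-summable families $x=(x_\omega)$ of vectors in $\mathbb R^r$, indexed by finite strings $\omega$ over $\{1,2\}$. Identify $\mathbb R^r$ with the families supported on the empty string, and write $Jx=x_\varnothing$. Let $s_i$ be the isometry that moves the entry at $\omega$ to $i\omega$, and put $s_\omega=s_{\omega_1}\cdots s_{\omega_k}$.

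We use Voiculescu's (1991) limit theorem in its standard form for real Gaussian matrices. For each word $w$, the normalized trace of $w(E,E^{\mathsf T})$ converges in probability to the scalar $\varphi(w)$ defined by
$$Jw(s_1+s_2^*,\,s_2+s_1^*)J=\varphi(w)J .$$
The law of $E$ is invariant under orthogonal conjugation and $\|E\|=O_p(1)$. Hence $O^{\mathsf T}w(E,E^{\mathsf T})O\to\varphi(w)I_r$ in probability.

Put $\mathsf m=s_1+s_2^*+M_0J$. Expanding $\hat M=E+OM_0O^{\mathsf T}$, we obtain
$$\big\langle f(\hat M,\hat M^{\mathsf T})Oa,\ g(\hat M,\hat M^{\mathsf T})Ob\big\rangle\ \overset p\to\ \big\langle f(\mathsf m,\mathsf m^*)a,\ g(\mathsf m,\mathsf m^*)b\big\rangle\tag{C.1}$$
for all non-commutative polynomials $f,g$ and all $a,b\in\mathbb R^r$. The law of the left side does not depend on $O$.

Define $\tilde s_1=s_1+M_0J$ and $\tilde s_2=s_2+M_0^{\mathsf T}J$. For a closed subspace $\mathscr Y$, put
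$$\mathscr Y^+=\tilde s_1\mathscr Y+\tilde s_2\mathscr Y,\qquad Q(\mathscr Y)=J\,\Pi_{\mathscr Y}\big|_{\mathbb R^r}.$$
The space of *flows* is
$$\mathscr H=\{x:\ x_\omega=M_0x_{\omega1}+M_0^{\mathsf T}x_{\omega2}\ \text{ for all }\omega\}.$$

**Lemma 5.** *The space $\mathscr Y^+$ is closed and $Q(\mathscr Y^+)=F(Q(\mathscr Y))$. Moreover, $Q(\mathscr H)=Q$.*

*Proof.* Decompose $\mathscr X=\mathbb R^r\oplus s_1\mathscr X\oplus s_2\mathscr X$. Then $\mathscr Y^+$ is the graph of the bounded map
$$A:\mathscr Y\oplus\mathscr Y\to\mathbb R^r,\qquad A(x,y)=M_0Jx+M_0^{\mathsf T}Jy .$$
The $\mathbb R^r$ block of the projector onto this graph is $A(I+A^*A)^{-1}A^*=I-(I+AA^*)^{-1}$. Since $AA^*=M_0Q(\mathscr Y)M_0^{\mathsf T}+M_0^{\mathsf T}Q(\mathscr Y)M_0$, the first claim follows.

Applying the operation $t$ times to $\mathscr X$ imposes the flow equation at the strings of length less than $t$. These spaces decrease to $\mathscr H$, so their projectors converge strongly to $\Pi_{\mathscr H}$. As $Q(\mathscr X)=I$, we get $Q(\mathscr H)=Q$. ∎

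The eigenvalues of $\Lambda$ exceed one in modulus, so $x^0=\sum_{k\ge0}s_1^kU_0\Lambda^{-k}$ defines a $q$-tuple of elements of $\mathscr X$. Let $\mathscr K$ be the closed span of the components of all $\tilde s_\omega x^0$.

**Lemma 6.** *The space $\mathscr K$ lies in the closed span of the components of the tuples $w(\mathsf m,\mathsf m^*)x^0$. Moreover, $U_0^{\mathsf T}Q(\mathscr K)U_0=U_0^{\mathsf T}QU_0$.*

*Proof.* We have
$$s_i^*\tilde s_j=\delta_{ij}I,\qquad s_1^*x^0=x^0\Lambda^{-1},\qquad s_2^*x^0=0 .$$
The span of the $\tilde s_\omega x^0$ with $|\omega|\le t$ is therefore invariant under $s_1^*$ and $s_2^*$. Since $\tilde s_1=\mathsf m-s_2^*$ and $\tilde s_2=\mathsf m^*-s_1^*$, the first claim follows by induction on $t$.

Next, $x^0=\tilde s_1x^0\Lambda^{-1}$, so $\mathscr K^+=\mathscr K$. By Lemma 5, $Q'=Q(\mathscr K)$ is a fixed point of $F$. Monotonicity and $Q'\preceq I$ give $Q'\preceq Q$.

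The range of $Q'$ is $\mathcal R=J\mathscr K$, which contains $\operatorname{col}U_0$. The equation $Q'=F(Q')$ implies $\mathcal R=M_0\mathcal R+M_0^{\mathsf T}\mathcal R$. Thus $M_0$ is block diagonal with respect to $\mathcal R\oplus\mathcal R^\perp$, and so is $Q$. Restricted to $\mathcal R$, both $Q'$ and $Q$ are positive definite fixed points of $F$.

Let $\beta\in(0,1]$ be the largest number with $Q'\succeq\beta Q$ on $\mathcal R$. Suppose $\beta<1$. Since $\beta a/(1+\beta a)>\beta a/(1+a)$ for $a>0$,
$$Q'=F(Q')\succeq F(\beta Q)\succ\beta F(Q)=\beta Q\quad\text{on }\mathcal R .$$
This contradicts the choice of $\beta$. Hence $Q'=Q$ on $\mathcal R$. ∎

### C.2. Directions that cannot be estimated

For $a\in\mathbb R^r$ define
$$\nu_a=Oa-EOM_0^{\mathsf T}a-E^{\mathsf T}OM_0a,\qquad n_a=a-s_1M_0^{\mathsf T}a-s_2M_0a .$$
Substituting $EO=\hat MO-OM_0$ and $E^{\mathsf T}O=\hat M^{\mathsf T}O-OM_0^{\mathsf T}$ shows that $\nu_a$ corresponds to $n_a$ under (C.1).

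**Lemma 7.** *Let $O$ be uniformly distributed and independent of $E$. If $v$ is a measurable function of $\hat M$ with $\|v\|=O_p(1)$, then $v^{\mathsf T}\nu_a=o_p(1)$.*

*Proof.* We may assume $\|v\|\le1$ and $\|a\|=1$. Given $\hat M$, the density $h$ of $O$ on the Stiefel manifold is proportional to $\exp\{p\operatorname{tr}(\hat M^{\mathsf T}OM_0O^{\mathsf T})\}$.

Consider the tangent vector field $\xi(O)=(I-OO^{\mathsf T})va^{\mathsf T}$. Its derivative in the direction $H$ is $-(HO^{\mathsf T}+OH^{\mathsf T})va^{\mathsf T}$. This vanishes when $H$ is $O$ times a skew-symmetric matrix. Summing over an orthonormal basis of the remaining tangent directions, those with $O^{\mathsf T}H=0$, gives $\operatorname{div}\xi=-(p-r)v^{\mathsf T}Oa$. Hence $\operatorname{div}(h\xi)=p\,\psi h$, where
$$\psi=v^{\mathsf T}(I-OO^{\mathsf T})(\hat MOM_0^{\mathsf T}+\hat M^{\mathsf T}OM_0)a-(1-r/p)\,v^{\mathsf T}Oa .$$

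The integral of $\operatorname{div}(\psi h\xi)$ over the manifold is zero. Therefore
$$p\,\mathbb E[\psi^2\mid\hat M]=-\mathbb E[\langle\xi,\nabla_O\psi\rangle\mid\hat M]\le C(1+\|\hat M\|),$$
and $\psi=O_p(p^{-1/2})$. Since $O^{\mathsf T}EO=O_p(p^{-1/2})$, we have $\psi=-v^{\mathsf T}\nu_a+o_p(1)$. ∎

### C.3. Proof of Theorem 5

*Assumption 1.* Choose $\rho$ strictly between $\max\{1,|\lambda_{q+1}|\}$ and $|\lambda_q|$. Parts 1 and 2 are then clear for large $K$.

For part 3, we follow Tao (2013). Bai and Yin (1986) show that $\|E^k\|\le k+1+o_p(1)$ for each fixed $k$. By submultiplicativity, with probability tending to one, the Neumann series for $(zI-E)^{-1}$ converges geometrically and uniformly on $|z|\ge\rho$. Since $O^{\mathsf T}E^kO=o_p(1)$ for $k\ge1$, we get $O^{\mathsf T}(zI-E)^{-1}O=z^{-1}I+o_p(1)$ uniformly there. Now
$$\det(zI-\hat M)=\det(zI-E)\,\det\{I-M_0O^{\mathsf T}(zI-E)^{-1}O\}.$$
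Rouché's theorem gives exactly $q$ eigenvalues outside the circle. The Woodbury formula bounds the resolvent on the circle.

*Part 1.* Give $O$ the uniform distribution. Since
$$\langle x,s_\omega n_b\rangle=b^{\mathsf T}(x_\omega-M_0x_{\omega1}-M_0^{\mathsf T}x_{\omega2}),$$
the vectors $s_\omega n_b$ span a dense subspace of $\mathscr H^\perp$.

Direct calculation gives $\mathsf mn_b=s_1n_b$ and $\mathsf m^*n_b=s_2n_b$. For non-empty $\omega$, we have $Js_\omega n_b=0$, so
$$s_1s_\omega n_b=(\mathsf m-s_2^*)s_\omega n_b,\qquad s_2s_\omega n_b=(\mathsf m^*-s_1^*)s_\omega n_b .$$
Each $s_i^*s_\omega$ is either zero or equal to $s_{\omega'}$ for a shorter string $\omega'$. By induction, $s_\omega n_b=f_\omega(\mathsf m,\mathsf m^*)n_b$ for a polynomial $f_\omega$.

Fix $a\in\mathbb R^r$ and $\epsilon>0$. By Lemma 5, the squared distance from $a$ to $\mathscr H^\perp$ is $a^{\mathsf T}Qa$. There is thus a finite sum $n=\sum_jf_j(\mathsf m,\mathsf m^*)n_{b_j}$ with $\|a-n\|^2\le a^{\mathsf T}Qa+\epsilon$. Put $\nu=\sum_jf_j(\hat M,\hat M^{\mathsf T})\nu_{b_j}$.

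Let $\mathcal V$ be any estimator. Apply Lemma 7 to $f_j(\hat M,\hat M^{\mathsf T})^{\mathsf T}v$ for each $v$ in an orthonormal basis of $\mathcal V$. This gives $\Pi_{\mathcal V}\nu=o_p(1)$. By (C.1),
$$\|\Pi_{\mathcal V}Oa\|^2\le\|Oa-\nu\|^2+o_p(1)\le a^{\mathsf T}Qa+\epsilon+o_p(1).$$
Summing over the columns $a$ of $U_0$ and letting $\epsilon\to0$ yields
$$\ell(\mathcal V)\ge\ell^*-o_p(1).\tag{C.2}$$
The loss is bounded, and the supremum of the risk over $O$ is at least its average. Part 1 follows.

*Part 2.* On the tree, induction gives
$$\mathsf m^kU_0\Lambda^{-k}=\sum_{j\le k}s_1^jU_0\Lambda^{-j},$$
which tends to $x^0$ as $k\to\infty$. For fixed $k$, Lemma 3 and (A.2) give
$$\hat M^kU\Lambda^{-k}=\hat R\hat\Lambda^k\Psi\Lambda^{-k}+N_kU\Lambda^{-k}=\hat R\Psi+o_p(1)+O(\kappa^k).$$
Let $p\to\infty$ and then $k\to\infty$ in (C.1). The inner products among the columns of $U$ and of the $w\hat R\Psi$ converge in probability to those among the components of $U_0$ and of the $w(\mathsf m,\mathsf m^*)x^0$. The empty word gives (4.2).

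By Lemma 6, the squared distances from the columns of $U_0$ to $\mathscr K$ sum to $\ell^*$. For every $\epsilon>0$, there are therefore finitely many fixed $q\times q$ matrices $A_w$ with
$$\Big\|U-\sum_ww\hat R\Psi A_w\Big\|_F^2\le\ell^*+\epsilon+o_p(1).$$
The coefficients $\Psi A_w$ are bounded in probability. Theorem 4.1 then gives $\ell(\tilde{\mathcal S})\le\ell^*+o_p(1)$.

Finally, $\tilde{\mathcal S}$ commutes with orthogonal changes of basis, so the law of its loss does not depend on $O$. Hence (C.2) supplies the matching lower bound, and the convergence is uniform in $O$. ∎
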